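# Dropping Large Updates Tempers the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner can protect itself from outliers by ignoring every observation that would cause a large update. The SRA algorithm of Fukushima, Nitanda and Yamanishi does this with a threshold $\gamma$, and uses a constant step size $\rho$ to remain adaptive. We ask which distribution its estimate follows in the long run, and answer the question for location estimation in any dimension. If the data density $p$ has regular tails, the stationary density is within constant factors of $p^{2/\rho-1}$ for every threshold. For smooth $p$, the ratio of the normalized densities is $1+O(\gamma^2)$ uniformly on the whole space, and we compute the $\gamma^2$ term. SRA therefore draws approximate samples from any positive power of an unknown density, using only samples from that density. For heavy-tailed data, we obtain an explicit tradeoff between the tail index of the error and the recovery time after a change. Regularity cannot be omitted: we construct one smooth noise density with sub-Gaussian tails under which SRA diverges almost surely, for every contamination rate, every threshold and every step size in $(0,1)$.

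## 1 Introduction

### 1.1 Purpose of this paper

Fukushima et al. (2020) proposed the stochastic approximation-based robustness–adaptivity algorithm (SRA). It runs stochastic approximation (SA) with step size $\rho$ and discards updates whose norm exceeds $\gamma$. In their account, $\gamma$ governs robustness to outliers and $\rho$ governs adaptivity to changes.

With a constant step size the estimate keeps fluctuating, so its long-run robustness is a property of a probability distribution. The purpose of this paper is to identify that distribution. It turns out to be the data density raised to the power

$$\beta=\frac{2}{\rho}-1,$$

up to factors that we control. The threshold produces this law, but its value does not appear in the exponent.

### 1.2 Related work

#### 1.2.1 Dropping and clipping updates

Building on Karimi et al. (2019), Fukushima et al. (2020) studied upper bounds on the expected squared mean field of SRA under uniform noise. They anticipated guarantees for other noise distributions. Sankararaman and Narayanaswamy (2023) bounded the tracking error of clipped stochastic gradient descent (SGD) under drift and corruption. Haddock et al. (2026) analyzed SGD that filters samples by a loss quantile. These studies bound errors and do not identify a stationary law.

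#### 1.2.2 Stationary laws of SA

Dieuleveut et al. (2020) expanded the stationary moments of SGD in the step size. Chen et al. (2022) characterized the rescaled stationary law as the step size vanishes, and Zhang and Xie (2026) obtained optimal Gaussian approximation rates for contractive SA. Azizian et al. (2024) derived a Boltzmann–Gibbs description of non-convex SGD on the logarithmic scale, also for small steps.

Power-law tails are known to arise from multiplicative noise (Gürbüzbalaban et al. 2021) and from single large gradients (Li et al. 2026). Denisov et al. (2012) found power-law stationary tails for chains on the half-line with asymptotically zero drift.

#### 1.2.3 The Gaussian case and tempering

Gaussian autoregressions are reversible (see Weiss 1975). In kinetic theory, Martin and Piasecki (1999) showed that a particle colliding inelastically with a Maxwellian bath has a colder Maxwellian steady state. The Gaussian case of our result is the same phenomenon, and we do not claim it as new. That local averaging of samples follows $\nabla\log p$ is the principle of mean shift (Fukunaga and Hostetler 1975).

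Shao et al. (2025) and Yan et al. (2026) sample exactly from powers of a *discrete* distribution using samples alone. Their methods wait for repeated values, which do not occur under a density.

### 1.3 Significance of this paper

#### 1.3.1 An explicit steady state at a fixed step size

Theorems 1 and 2 control the stationary density in relative error on all of $\mathbb R^d$. The step size is any number in $(0,2)$, and the data may be multimodal, anisotropic or without a mean. The small-step theories above do not give such estimates, and SRA is not contractive. The closest technique is the change of measure of Denisov et al., which gives one-dimensional tail asymptotics. We also use the lemma of Khas'minskii (1959) and a hitting estimate in the style of Krylov and Safonov (1979), both proved below in the form needed.

#### 1.3.2 The tradeoff and its limits

Corollary 2 quantifies the robustness–adaptivity tradeoff for heavy-tailed data. The step size sets the tail index of the error, whatever the threshold, while the threshold multiplies the recovery time by $\gamma^{-(d+2)}$. Theorem 3 shows that no stability guarantee for SRA can cover all sub-Gaussian noise densities.

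## 2 Preliminaries

### 2.1 Problem setting

The observations $Y_1,Y_2,\dots\in\mathbb R^d$ are i.i.d. with density $p=e^{-V}$. The main example is the contaminated model $p=\alpha f+(1-\alpha)f_{\rm noise}$. We take the stochastic update $H_\theta(y)=\theta-y$, the gradient of the squared loss. SRA becomes

$$\theta_{t+1}=\theta_t+\rho\,(Y_{t+1}-\theta_t)\,\mathbf 1\{|Y_{t+1}-\theta_t|\le\gamma\},\qquad 0<\rho<2,\quad \gamma>0. \tag{1}$$

An abrupt translation of the stream is equivalent to displacing the current estimate.

We write $B_R$ for the closed ball of radius $R$ about the origin and $\omega_d=\operatorname{vol}(B_1)$. We also put

$$p_\beta=\frac{p^\beta}{\int p^\beta},\qquad r(x)=\int_{B_\gamma}p(x+u)\,du .$$

Thus $r(x)$ is the probability of accepting an observation at state $x$. Statements about stationary densities hold almost everywhere. The positive constants $c,C$ may change from line to line.

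### 2.2 Recurrence of Markov chains

Consider a chain $(X_k)$ on $\mathbb R^d$ that is Lebesgue-irreducible and for which bounded sets are small. Let $E$ have positive volume, and let $\tau_E^+=\min\{k\ge1:X_k\in E\}$. We use four facts from Meyn and Tweedie (2009).

- **(M1)** If $\mathbb E_x|X_1|^2\le|x|^2$ outside a ball, the chain is Harris recurrent. In particular, it reaches $E$ almost surely from every point (Theorem 9.1.8).
- **(M2)** A recurrent chain has an invariant measure $\nu$, unique up to scale. It is finite on bounded sets, positive on sets of positive volume, and satisfies $\nu(\cdot)=\int_E\nu(dx)\,\mathbb E_x\sum_{k=1}^{\tau_E^+}\mathbf 1\{X_k\in\cdot\}$ (Proposition 10.1.2 and Theorem 10.4.9).
- **(M3)** An aperiodic Harris recurrent chain with an invariant probability converges to it in total variation from every point (Theorem 13.3.3).
- **(M4)** If $F\ge0$, and $\mathbb E_xF(X_1)-F(x)$ is bounded above and is at most $-1$ outside a ball, then $\mathbb E_x\tau_E^+\le F(x)+C_E$ (Theorem 11.3.11).

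## 3 Approximate detailed balance

This section explains where the exponent $\beta$ comes from and introduces the two chains used in the proofs.

### 3.1 Pairing a move with its reverse

The observation $x+u$ moves the estimate from $x$ to $x+\rho u$. The observation $x-(1-\rho)u$ moves it back. Each lies at distance $|u|$ from the estimate it acts on, so the threshold keeps both moves or drops both. The failure of detailed balance for a trial density $q$ is measured by

$$\delta(x,u)=\log\frac{q(x+\rho u)\,p(x-(1-\rho)u)}{q(x)\,p(x+u)} .$$

For $q=p^\beta$, the Taylor term of order $j\ge1$ in $u$ is

$$\frac{1-(\rho-1)^j-\beta\rho^j}{j!}\,D^jV(x)[u^{\otimes j}].$$

The choice $\beta=2/\rho-1$ cancels both the first and the second order. Wherever $V$ is $C^4$, this leaves

$$\delta(x,u)=(1-\rho)(2-\rho)\Big(\tfrac16D^3V(x)[u^{\otimes3}]+\tfrac{\rho}{12}D^4V(x)[u^{\otimes4}]\Big)+o(|u|^4). \tag{2}$$

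We must show that these defects do not accumulate along trajectories. Theorem 3 shows that for irregular $p$ they can.

### 3.2 Auxiliary chains

We define two chains with moves $x\mapsto x+\rho u$, $u\in B_\gamma$. Their step laws are

$$J_x(du)=\frac{p(x+u)}{r(x)}\,du,\qquad Q_x(du)=\frac{e^{\delta(x,u)}J_x(du)}{1+\kappa(x)},\qquad \kappa(x)=\int e^{\delta(x,u)}J_x(du)-1 .$$

The chain $J$ is SRA observed at its accepted updates. If $q$ were exactly stationary for SRA, then $\kappa$ would vanish and $Q$ would be the time reversal of $J$.

## 4 Convergence analysis

We now state the results. Their proofs are collected in Appendix A.

### 4.1 Upper and lower bounds on the stationary density

**Assumption 1.** The function $V$ is locally bounded and is $C^4$ outside a ball, and $\int p^\beta<\infty$. There are $c_0,s>0$ such that, as $|x|\to\infty$:

- (a) eventually $\langle x,\nabla V(x)\rangle\ge d+c_0|x|\,|\nabla V(x)|$;
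- (b) $\|D^2V(x)\|=o(|\nabla V(x)|)$;
- (c) $\|D^3V(x)\|=O(|x|^{-1-2s})$ and $\|D^4V(x)\|=O(|x|^{-2-2s})$.

For $\rho\le1$, integrability of $p^\beta$ is automatic because (a) makes $p$ bounded. The other conditions hold in each of these cases:

- a Gaussian contaminated by uniform noise on a cube, the noise model of Fukushima et al.;
- a density proportional to $e^{-|x|^k}$ with $0<k\le2$;
- a multivariate Student density, or a finite Gaussian mixture contaminated by one.

We treat two regimes together.

- **Regime I:** $\gamma$ is fixed and $q=p^\beta$.
- **Regime II:** $V\in C^4(\mathbb R^d)$, $0<\gamma\le1$, and

$$q=p^\beta e^{-A\gamma^2\Delta V},\qquad A=\frac{\beta(1-\rho)}{2(d+4)} .$$

In Regime II, the constants in Lemmas 1 and 2 do not depend on $\gamma$. Assumption 1 is in force throughout Sections 4.1 and 4.2. We put $W(x)=1-(1+|x|^2)^{-s/2}$ and, for large $|x|$,

$$\lambda(x)=\min\{1,\gamma|\nabla V(x)|\},\qquad w(x)=\gamma\,\lambda(x)\,|x|^{-1-s}.$$

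**Lemma 1.** *There is $R_0$ such that, for $|x|\ge R_0$ and for $u$ drawn from either $J_x$ or $Q_x$,*

$$\mathbb E|x+\rho u|^2-|x|^2\le-c\gamma|x|\lambda(x),\qquad \mathbb EW(x+\rho u)-W(x)\le-c\,w(x).$$

Since $W$ is bounded, the expected sum of $w$ along a trip back to $B_{R_0}$ is bounded. The next lemma shows that $\kappa$ is much smaller than $w$.

**Lemma 2.** *After enlarging $R_0$, we have $|\kappa(x)|\le C\gamma^2|x|^{-s}w(x)$ for $|x|\ge R_0$. In Regime II, $\kappa=o(\gamma^4)$ uniformly on bounded sets as $\gamma\to0$.*

The third lemma turns control of $\kappa$ into control of the density.

**Lemma 3.** *SRA is Harris recurrent and has an invariant density $\pi$, a priori of possibly infinite mass, with $\log\pi$ locally bounded. Put $g=\pi/q$. Let $E$ be bounded with positive volume, let $(X_k)$ be the $Q$-chain, and let $\tau=\min\{k\ge0:X_k\in E\}$. If*

$$\sup_x\mathbb E_x\sum_{k<\tau}|\kappa(X_k)|\le\varepsilon<1,$$

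*then $(1-\varepsilon)\inf_Eg\le g\le(1-\varepsilon)^{-1}\sup_Eg$ on $\mathbb R^d$.*

These lemmas, proved in Appendices A.1–A.3, give the first main result.

**Theorem 1.** *For every $\gamma>0$, SRA has a unique stationary probability density $\pi_\gamma$. The law of $\theta_t$ converges to it in total variation from every starting point. There is $C=C(p,\rho,\gamma)$ such that*

$$C^{-1}p(x)^{2/\rho-1}\le\pi_\gamma(x)\le C\,p(x)^{2/\rho-1}\qquad(x\in\mathbb R^d).$$

Appendix A.4 contains the proof. The constant is not explicit, so the content of Theorem 1 lies in the tails. We next describe the bulk as well.

### 4.2 Effect of $\gamma$

**Theorem 2.** *Suppose also that $V\in C^4(\mathbb R^d)$. Then $\Delta\log p$ is bounded and, as $\gamma\to0$,*

$$\log\frac{\pi_\gamma(x)}{p_\beta(x)}=\frac{\beta(1-\rho)}{2(d+4)}\,\gamma^2\Big(\Delta\log p(x)-\int p_\beta\,\Delta\log p\Big)+o(\gamma^2),$$

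*uniformly in $x\in\mathbb R^d$.*

Appendix A.5 contains the proof. Given any $\beta>0$, we may run (1) with $\rho=2/(1+\beta)$. In the steady state, every event then has its $p_\beta$-probability up to a factor $1+O(\gamma^2)$. This sampler stores one vector and never evaluates or estimates $p$ or its gradient.

**Corollary 1.** *In the setting of Theorem 2, let $\rho\ne1$. Then $\pi_\gamma$ is independent of $\gamma$ if and only if $p$ is Gaussian. For $p=\mathcal N(\mu,\Sigma)$, we have $\pi_\gamma=\mathcal N\big(\mu,\frac{\rho}{2-\rho}\Sigma\big)$.*

For heavy-tailed data, we measure robustness by the tail index of the stationary error. We measure adaptivity by the time needed to return from a large displacement.

**Corollary 2.** *Suppose that $p(x)\sim C_p|x|^{-a}$ and $\nabla V(x)=ax/|x|^2+o(1/|x|)$ as $|x|\to\infty$. Put $\zeta=\beta a-d>0$, and fix any $\gamma>0$.*

1. *The stationary error satisfies $\int_{|x|>R}\pi_\gamma\asymp R^{-\zeta}$ as $R\to\infty$.*
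2. *The time $T$ at which SRA first enters a fixed ball $B_R$ satisfies, as $|x|\to\infty$,*

$$\mathbb E_xT\sim\frac{d+2}{2C_p\,\omega_d\,a^2(a+2)}\cdot\frac{(\zeta+a+d)^2}{\zeta}\cdot\frac{|x|^{a+2}}{\gamma^{d+2}} .$$

Both corollaries are proved in Appendix A.6. The middle factor is smallest at $\zeta=a+d$, that is, at $\rho=a/(a+d)$. Below this step size, a better tail index costs recovery time. Above it, increasing $\rho$ worsens both.

For example, univariate Cauchy data give $\zeta=4/\rho-3$. The stationary mean squared error is finite exactly when $\rho<4/5$, however the threshold is chosen. Recovery from large changes is fastest at $\rho=2/3$. Without a threshold, the stationary law is Cauchy for every step size.

### 4.3 Effect of the noise distribution

Assumption 1 rules out persistent oscillation in the tails. Smoothness and fast decay cannot replace it.

**Theorem 3.** *Let $f$ be a positive continuous density on $\mathbb R^d$ with $f(y)\le Ce^{-c|y|^2}$, such as a finite Gaussian mixture. There is a $C^\infty$ density $f_{\rm noise}(y)\le C'e^{-c'|y|^2}$ with the following property. For every $\alpha\in(0,1)$, $\rho\in(0,1)$, $\gamma>0$ and $\theta_0$, SRA run on $p=\alpha f+(1-\alpha)f_{\rm noise}$ satisfies*

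$$|\theta_t|\to\infty\quad\text{almost surely.}$$

The proof, in Appendix A.7, uses a sawtooth log-density, a shape familiar from Brownian ratchets (Reimann 2002). Each tooth rises along a ramp of height about $H$ and ends in a cliff. Descending the ramp has probability about $e^{-2H/\rho}$. Crossing the cliff takes only $m=\lfloor1/\rho\rfloor+1$ unlikely observations, and has probability about $e^{-mH}$. Since $m<2/\rho$, the estimate keeps leaving by the cliff.

On the same data, the recursion without a threshold is a weighted average of sub-Gaussian observations and is stable. The threshold itself causes the divergence. The mean field is $h(\theta)=\theta-\text{const}$, so the quantity $\mathbb E|h(\theta_N)|^2$ studied by Fukushima et al., with $N$ uniform on $\{0,\dots,n\}$, tends to infinity. A bound of their form therefore cannot extend from uniform noise to all sub-Gaussian noise.

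## 5 Conclusion

For regular data, SRA approximately samples the data density at inverse temperature $2/\rho-1$. This determines the tails of its error at every threshold and yields an explicit robustness–adaptivity tradeoff. For irregular data, an arbitrarily small amount of light-tailed noise can make it diverge.

Our analysis covers location updates and long-run behavior. Latent-variable updates, and the mixing time of the sampler as $\gamma\to0$, remain open.

## A Proofs for Section 4

Write $b=b(x)=|\nabla V(x)|$. For large $|x|$, Assumption 1(a) gives

$$|x|\,b\ge d,\qquad |x|\,\lambda(x)\ge\gamma. \tag{3}$$

Assumption 1(b) and Grönwall's inequality along segments give, for each fixed $\Gamma$,

$$\sup_{|z|\le\Gamma}|\nabla V(x+z)-\nabla V(x)|=o(b)\qquad(|x|\to\infty). \tag{4}$$

### A.1 Proof of Lemma 1

Write the density of $u$ on $B_\gamma$ as $e^{\psi(u)}$. For $J_x$, we have $\nabla\psi=-\nabla V(x+u)$. For $Q_x$,

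$$\nabla\psi=-(2-\rho)\nabla V(x+\rho u)+(1-\rho)\nabla V(x-(1-\rho)u),$$

with an additional term $O(|x|^{-1-2s})=o(b)$ in Regime II. By (4), in every case $\nabla\psi=-\nabla V(x)+o(b)$, uniformly in $u$ and $\gamma$.

Put $t=\gamma b$ and $e=\nabla V(x)/b$. Then $z=u/\gamma$ has density on $B_1$ proportional to $\exp\{-t(\langle e,z\rangle+o(1))\}$. Let

$$\mathcal D=2\langle x,\mathbb Eu\rangle+\rho\,\mathbb E|u|^2,$$

so that $\mathbb E|x+\rho u|^2-|x|^2=\rho\mathcal D$.

Suppose the first inequality fails for all $c$ and $R_0$. Then there is a sequence of pairs $(x,\gamma)$ with $|x|\to\infty$ and $\liminf\mathcal D/(\gamma|x|\lambda)\ge0$. Pass to a subsequence along which $e$ converges and $t\to t_\infty\in[0,\infty]$.

If $t_\infty=0$, the density of $z$ relative to the uniform law is $1-t\langle e,z\rangle+o(t)$. Hence $\mathbb Ez=-te/(d+2)+o(t)$ and $\mathbb E|z|^2\to d/(d+2)$. By (3), Assumption 1(a) and $\rho<2$,

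$$\mathcal D=\frac{\gamma^2}{d+2}\big(-2\langle x,\nabla V\rangle+\rho d+o(|x|b)\big)\le-\frac{2c_0-o(1)}{d+2}\,\gamma|x|\lambda .$$

If $t_\infty>0$, then $\mathbb Ez=-m_0e+o(1)$ for some $m_0>0$. When $t_\infty=\infty$, this holds with $m_0=1$ because $z$ concentrates at $-e$. Since $\langle x,e\rangle\ge c_0|x|$, we get $\mathcal D\le-(2c_0m_0-o(1))\gamma|x|$.

Both cases contradict the choice of the sequence, which proves the first inequality. The second follows because $W$ is a concave increasing function of $|x|^2$ with derivative $\frac s2(1+|x|^2)^{-1-s/2}$. ∎

### A.2 Proof of Lemma 2

By Taylor's theorem, the cancellation in Section 3.1 and Assumption 1(c),

$$\delta=\delta_3+O(\gamma^4|x|^{-2-2s}),\qquad |\delta_3|\le C\gamma^3|x|^{-1-2s}.$$

Here $\delta_3$ is the cubic term of (2), plus $-A\gamma^2\rho\langle\nabla\Delta V(x),u\rangle$ in Regime II. It is odd in $u$.

If $\gamma b\le1$, then by (4) the density of $J_x$ relative to the uniform law is $1+O(\gamma b)$. If $\gamma b>1$, then $\lambda=1$. In both cases $|\int\delta_3\,dJ_x|\le C\lambda\sup|\delta_3|$. Using $|e^\delta-1-\delta|\le C\delta^2$ and (3),

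$$|\kappa(x)|\le C\gamma^3\lambda|x|^{-1-2s}+C\gamma^4|x|^{-2-2s}\le C\gamma^2|x|^{-s}w(x).$$

Now let $\gamma\to0$ in Regime II, with $x$ in a bounded set. The density of $J_x$ relative to the uniform law is $1-\langle\nabla V,u\rangle+O(\gamma^2)$. Under the uniform law on $B_\gamma$, odd moments vanish and

$$\mathbb Eu_iu_j=\frac{\gamma^2I_{ij}}{d+2},\qquad \mathbb Eu_iu_ju_ku_l=\frac{\gamma^4(I_{ij}I_{kl}+I_{ik}I_{jl}+I_{il}I_{jk})}{(d+2)(d+4)},$$

where $I$ is the identity matrix. Put $\Psi=\frac\rho2\Delta^2V-\langle\nabla V,\nabla\Delta V\rangle$. The $J_x$-mean of the expression in (2) is

$$\frac{(1-\rho)(2-\rho)}{2(d+2)(d+4)}\,\gamma^4\,\Psi(x)+o(\gamma^4).$$

The remaining part of $\delta$ is $-A\gamma^2\big(\Delta V(x+\rho u)-\Delta V(x)\big)$. Its $J_x$-mean is

$$-\frac{A\rho}{d+2}\,\gamma^4\,\Psi(x)+o(\gamma^4).$$

The two leading terms cancel by the definition of $A$. Since $\delta^2=O(\gamma^6)$, we obtain $\kappa=o(\gamma^4)$. All remainders are uniform on bounded sets. ∎

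### A.3 Proof of Lemma 3

For fixed $\gamma$, the transition densities of $J$ and $Q$ are locally bounded above and away from zero on $\{|x-x'|\le\rho\gamma\}$. Both chains are therefore Lebesgue-irreducible, and bounded sets are small. Lemma 1 and (M1) make both Harris recurrent. SRA is $J$ with geometric holding times of locally bounded mean $1/r$, so it shares these properties and is aperiodic.

Let $j$ be the transition density of $J$. Its invariant measure from (M2) has a density, and we take the version satisfying $\nu(x)=\int\nu(x')j(x',x)\,dx'$ everywhere. This version is locally comparable to the positive continuous function $x\mapsto\nu(x+B_{\rho\gamma})$. Hence $\pi=\nu/r$ has locally bounded logarithm. One step of SRA maps $\pi$ to $(1-r)\pi+\nu=\pi$, so $\pi$ is invariant.

By (M2), for almost every $x_0\notin E$,

$$\nu(x_0)=\sum_{n\ge1}\int_{x_1,\dots,x_{n-1}\notin E,\ x_n\in E}\nu(x_n)\prod_{k=1}^nj(x_k,x_{k-1})\,dx_1\cdots dx_n .$$

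Substitute $\nu=gqr$ and divide by $q(x_0)r(x_0)$. The integrand telescopes into $g(x_n)\prod_k\mathcal T(x_{k-1},x_k)$, where

$$\mathcal T(x,x')=\frac{q(x')r(x')j(x',x)}{q(x)r(x)} .$$

With $x'=x+\rho u$, we have $\mathcal T(x,x')\,dx'=e^{\delta}J_x(du)=(1+\kappa(x))Q_x(du)$. Since $\tau<\infty$ almost surely,

$$g(x)=\mathbb E_x\Big[g(X_\tau)\prod_{k<\tau}\big(1+\kappa(X_k)\big)\Big].$$

The factors are positive, so the product is at least $1-\sum_{k<\tau}|\kappa(X_k)|$. This gives the lower bound.

For the upper bound, expand $\prod_{k<\tau}(1+|\kappa(X_k)|)$ into sums over $k_1<\dots<k_l<\tau$. Apply the Markov property at $k_{l-1},\dots,k_1$ in turn. The sum of order $l$ has expectation at most $\varepsilon^l$, so the product has expectation at most $(1-\varepsilon)^{-1}$. ∎

### A.4 Proof of Theorem 1

Work in Regime I and take $E=B_R$ with $R\ge R_0$. Since $0\le W\le1$, summing the drift inequality of Lemma 1 up to time $\tau$ gives $\mathbb E_x\sum_{k<\tau}w(X_k)\le1/c$. By Lemma 2,

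$$\mathbb E_x\sum_{k<\tau}|\kappa(X_k)|\le C\gamma^2R^{-s},$$

which is at most $1/2$ for large $R$. Lemma 3 shows that $\pi/p^\beta$ is bounded above and away from zero. In particular, $\pi$ is integrable. Uniqueness and convergence follow from (M2) and (M3). ∎

### A.5 Proof of Theorem 2

Work in Regime II with $\gamma$ small. Let $B=B_{R_0}$, and let $E\subset B$ be any measurable set with $\operatorname{vol}(E)\ge\operatorname{vol}(B)/2$. The constants below depend on neither $\gamma$ nor $E$.

*Step 1: hitting $E$.* Put $n=\lceil\gamma^{-2}\rceil$. We claim that the $Q$-chain satisfies $\mathbb P_x(X_n\in E)\ge c_1>0$ for all $x\in B$.

Let $\mathbb P^0_x$ be the law of the random walk with steps $\rho u$, where $u$ is uniform on $B_\gamma$. By the local central limit theorem for bounded densities, $X_n-x$ converges under $\mathbb P^0_x$ in total variation to $\mathcal N(0,\rho^2I/(d+2))$. Thus $\mathbb P^0_x(X_n\in E)\ge2c_2>0$. By Kolmogorov's maximal inequality, there is $R_1$ such that the event

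$$\Omega_0=\{X_n\in E,\ X_0,\dots,X_n\in B_{R_1}\}$$

has $\mathbb P_x^0(\Omega_0)\ge c_2$.

For $y\in B_{R_1}$, the density of $Q_y$ relative to the uniform law is $1+\eta$, where $|\eta|\le C\gamma$ and $\eta$ has uniform mean zero. The uniform mean of $1/(1+\eta)$ is therefore at most $1+C\gamma^2$. So the likelihood ratio $L=d\mathbb P_x/d\mathbb P_x^0$ of the first $n$ steps satisfies

$$\mathbb E^0_x[L^{-1}\mathbf 1_{\Omega_0}]\le(1+C\gamma^2)^n\le C .$$

Cauchy–Schwarz gives $c_2^2\le\mathbb E^0_x[L\mathbf 1_{\Omega_0}]\,\mathbb E^0_x[L^{-1}\mathbf 1_{\Omega_0}]\le C\,\mathbb P_x(\Omega_0)$, proving the claim.

*Step 2: accumulated defect.* Start a block of $n$ steps at the first visit to $B$, and start another at the first visit at or after the end of each block. Every block ends in $E$ with conditional probability at least $c_1$. Hence the expected number of visits to $B$ before $\tau$ is at most $n/c_1\le C\gamma^{-2}$, from any starting point.

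On $B$, the mean step and the mean squared step of $Q$ are $O(\gamma^2)$, so the drift of $W$ is $O(\gamma^2)$. Define $w=\gamma^2$ on $B$. Summing the drift of $W$ and using Lemma 1 outside $B$ gives

$$\sup_x\mathbb E_x\sum_{k<\tau}w(X_k)\le C. \tag{5}$$

By (3), $w\ge c_R\gamma^2$ on each ball $B_R$. Lemma 2 then shows that $|\kappa|/w=o(\gamma^2)$ on $B_R$ and $|\kappa|/w\le C\gamma^2R^{-s}$ outside it. As $R\ge R_0$ is arbitrary, $\sup|\kappa|/w=o(\gamma^2)$. By (5), Lemma 3 applies with $\varepsilon=o(\gamma^2)$, uniformly in $E$.

*Step 3: comparison with a median.* Let $M$ be a median of $g=\pi_\gamma/q$ under the uniform law on $B$. Apply Lemma 3 to $E=B\cap\{g\ge M\}$ and to $E=B\cap\{g\le M\}$. This gives

$$(1-\varepsilon)M\le g\le(1-\varepsilon)^{-1}M\quad\text{on }\mathbb R^d .$$

After normalization, $\pi_\gamma=(1+o(\gamma^2))\,q/\int q$ uniformly.

Finally, Assumption 1(c) makes $D^3V$ uniformly integrable along rays, so $D^2V$ is bounded. Therefore

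$$\int q=\Big(1-A\gamma^2\int p_\beta\,\Delta V+O(\gamma^4)\Big)\int p^\beta .$$

Taking logarithms proves the theorem. ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* If $V$ is quadratic, Section 3.1 gives $\delta\equiv0$ for $q=p^\beta$. Thus $p_\beta=\mathcal N(\mu,\Sigma/\beta)$ satisfies detailed balance for every $\gamma$.

Conversely, suppose that $\pi_\gamma$ is independent of $\gamma$. Theorem 2 first gives $\pi_\gamma=p_\beta$. Since $A\neq0$, it then shows that $\Delta V$ is constant. The entries of $D^2V$ are thus bounded harmonic functions, hence constants by Liouville's theorem. So $V$ is quadratic and $p$ is Gaussian. ∎

*Corollary 2.* Part 1 follows by integrating the bounds of Theorem 1.

For part 2 we use power test functions, as in Lamperti (1963). For $u\in B_\gamma$,

$$p(x+u)=p(x)\big(1-a\langle x,u\rangle/|x|^2+o(1/|x|)\big).$$

Expanding $|x+\rho u|^k$ to second order and using $2a/\rho=\zeta+a+d$, we obtain

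$$\mathbb E_x|\theta_1|^k-|x|^k=\frac{\omega_d\gamma^{d+2}\rho^2k}{2(d+2)}\,p(x)\,|x|^{k-2}\big(k-a-2-\zeta+o(1)\big). \tag{6}$$

For $k=a+2$, the right side tends to $-K$, where

$$K=\frac{C_p\,\omega_d\,\gamma^{d+2}\rho^2(a+2)\zeta}{2(d+2)} .$$

Fix $\varepsilon\in(0,K)$. Choose $R'\ge R$ so that, outside $B_{R'}$, the drift (6) is within $\varepsilon$ of $-K$ for $k=a+2$ and is negative for $k=a+2+\zeta/2$. By (M4),

$$\mathbb E_xT\le\frac{|x|^{a+2}}{K-\varepsilon}+C .$$

Let $T'\le T$ be the entrance time of $B_{R'}$. The negative drift at the larger exponent makes the variables $|\theta_{n\wedge T'}|^{a+2}$, $n\ge0$, uniformly integrable. Optional stopping therefore gives

$$(K+\varepsilon)\,\mathbb E_xT'\ge|x|^{a+2}-(R')^{a+2}.$$

Hence $\mathbb E_xT\sim|x|^{a+2}/K$. Substituting $\rho=2a/(\zeta+a+d)$ gives the stated formula. ∎

### A.7 Proof of Theorem 3

*Construction.* Choose $c_*>0$ with $f(y)\le Ce^{-2c_*|y|^2}$. Write $y=(y_1,y_\perp)$ and $D=[-1,1]^{d-1}$, omitting the transverse coordinates when $d=1$. For $n\ge1$, put

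$$I_n=((n-1)^2,n^2],\qquad \sigma_n=n^{5/2},\qquad S_n(z)=\exp\{-c_*n^4-\sigma_n(n^2-z)\}.$$

Let $S=S_n$ on $I_n$ and $S=0$ on $(-\infty,0]$, and set $G_0(y)=S(y_1)\mathbf 1_D(y_\perp)$.

To smooth $G_0$, take smooth cutoffs $0\le\chi_n\le1$ equal to one on $I_n\times D$ and supported within distance one of that set. Choose the supports so tight that $\chi_n(y)S_n(y_1)\le2e^{-c_*n^4}$ and this function has mass at most $e^{-2c_*n^4}$ outside $I_n\times D$. Define

$$f_{\rm noise}(y)\ \propto\ \sum_{n\ge1}\chi_n(y)S_n(y_1).$$

This density is smooth, is $O(e^{-c_*|y|^2/2})$, and does not depend on $\alpha$, $\rho$ or $\gamma$.

Now fix these three parameters. We can write $p=c_3G_0+G_1$ with $c_3>0$ and $G_1\ge0$, where

$$\int_{x+B_\gamma}G_1\le e^{-(2c_*-o(1))n^4}\qquad\text{whenever }x_1\ge(n-1)^2. \tag{7}$$

Let $Z$ be the chain of accepted updates with $G_0$ in place of $p$. Since $\rho<1$, it stays in the convex set $(0,\infty)\times D$. We denote its first coordinate by $z$.

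*Stages.* Let $m=\lfloor1/\rho\rfloor+1$, so that $1/\rho<m<2/\rho$. Choose $\xi\in(m,2/\rho)$, and choose $\varepsilon\in(0,1/2)$ with $m\rho(1-\varepsilon)\ge1+2\varepsilon$. For large $n$, put

$$H_n=2n^{7/2},\quad N_n=\lceil e^{\xi H_n}\rceil,\quad z_n=n^2+(1+\varepsilon)\gamma,\quad L_n=[(n-1)^2+\gamma,\ z_n).$$

Stage $n$ starts with $z\in[z_{n-1},z_n)$. It *succeeds* if the first exit of $z$ from $L_n$ is to the right and occurs within $N_n$ steps. After a success, $z\in[z_n,z_{n+1})$, so stage $n+1$ can begin.

While $z\in L_n$, accepted observations have first coordinate in $I_n\cup I_{n+1}$ almost surely. On this set,

$$e^{-c_*n^4-(1+o(1))H_n}\le S\le e^{-c_*n^4}. \tag{8}$$

There is also $v>0$ such that, for every $x_\perp\in D$, the set $\{u\in B_\gamma:x_\perp+u_\perp\in D\}$ meets each of the two slabs $\{\varepsilon\gamma/2\le u_1\le\varepsilon\gamma\}$ and $\{(1-\varepsilon)\gamma\le u_1\le\gamma\}$ in volume at least $v$.

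*Step 1: the stage ends in time.* If $z\in L_n$ and $z\le n^2-\varepsilon\gamma$, then $S$ is increasing on $(z-\gamma,z+\varepsilon\gamma]$. Comparing with its value at $z+\varepsilon\gamma/2$ gives

$$\mathbb P(u_1\ge\varepsilon\gamma/2)\ge\frac{v}{v+\omega_d\gamma^d}.$$

Hence $O(n)$ consecutive steps of this kind take $z$ beyond $n^2-\varepsilon\gamma$, with probability at least $e^{-O(n)}$.

Everywhere in $L_n$, (8) gives $\mathbb P(u_1\ge(1-\varepsilon)\gamma)\ge e^{-(1+o(1))H_n}$. By the choice of $\varepsilon$, at most $m$ such steps take $z$ from beyond $n^2-\varepsilon\gamma$ to at least $z_n$.

So from any state with $z\in L_n$, an exit occurs within $K_n=O(n)$ steps with probability at least $e^{-(m+o(1))H_n}$. The probability of no exit within $N_n$ steps is at most

$$\big(1-e^{-(m+o(1))H_n}\big)^{\lfloor N_n/K_n\rfloor}.$$

This is summable in $n$ because $\xi>m$.

*Step 2: the exit is not to the left.* Put

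$$\varphi(z)=\exp\Big\{-\frac{2\sigma_n}{\rho}\big(z-(n-1)^2-\gamma\big)\Big\}.$$

Suppose that $z\in L_n$ and $z\le n^2-\gamma$. The step $u$ then has density proportional to $e^{\sigma_nu_1}$ on a set invariant under $u_1\mapsto-u_1$. Consequently $\mathbb Ee^{-2\sigma_nu_1}=1$, that is, $\mathbb E\varphi(z+\rho u_1)=\varphi(z)$.

If instead $z>n^2-\gamma$, the next value of $\varphi$ is at most $\varphi(n^2-2\gamma)=e^{-(2/\rho-o(1))H_n}$.

At a left exit, $\varphi\ge1$. Stopping at the exit or at time $N_n$, we find that a left exit within $N_n$ steps has probability at most

$$e^{-2\sigma_n\varepsilon\gamma/\rho}+N_n\,e^{-(2/\rho-o(1))H_n}.$$

This is summable because $\xi<2/\rho$.

*Step 3: the remaining observations do not interfere.* Couple the accepted updates of SRA with $Z$ until an observation from the component $G_1$ is accepted. By (7) and (8), the probability that this happens within the first $N_n$ steps of stage $n$ is at most $N_ne^{-(c_*-o(1))n^4}$. This is summable because $\log N_n=O(n^{7/2})$.

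*Step 4: almost sure divergence.* Let $\Phi(x)=\mathbb P_x(|\theta_t|\to\infty)$. For large $n_0$, the failure probabilities in Steps 1–3 sum over $n\ge n_0$ to at most $1/2$. Thus $\Phi\ge1/2$ on $[z_{n_0-1},z_{n_0})\times D$.

Since $\log p$ is locally bounded, SRA reaches this set with probability bounded below on each bounded set of starting points. So $\Phi$ is bounded away from zero on bounded sets.

By Lévy's zero–one law, $\Phi(\theta_t)\to0$ almost surely on the event $\{|\theta_t|\not\to\infty\}$. But $\Phi(\theta_t)\to0$ forces $|\theta_t|\to\infty$. That event therefore has probability zero. ∎
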